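# A line-segment criterion for error bounds of vector inverse mixed quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study global error bounds for the vector inverse mixed quasi-variational inequality (VIMQVI) in $\mathbb R^n$, with continuous operators $F_i$, a continuous injective inner map $h$, and finite convex terms $f_i$. Let $r$ be the residual gap function, and let $\kappa$ be the best constant for which $\kappa\,d(x,\mathrm{Sol})\le r(x)$ holds whenever the constraint set is a fixed line segment. We prove that $(\kappa-k)\,d(x,\mathrm{Sol})\le r(x)$ for every moving closed convex set whose generalized $f$-projections are $k$-Lipschitz in the state with $k<\kappa$, where $f$ ranges over the convex combinations of the $f_i$. We assume neither a common solution of the criteria nor their individual monotonicity or Lipschitz continuity.

For Lipschitz operators, $\kappa>0$ if and only if $h^{-1}$ is Lipschitz and the criteria satisfy a joint strong pseudomonotonicity condition. This can happen even when no convex combination of them is pseudomonotone. When the $f_i$ vanish, we determine, for each given $F$ and $h$, the exact range of $k$ in which an error bound holds uniformly in the constraint map. The error bound of Wang et al. follows with a smaller constant and without its common-solution hypothesis.

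**MSC:** 49J40; 49J53; 90C29; 90C33

**Keywords:** Vector inverse mixed quasi-variational inequality; Gap function; Error bound; Generalized $f$-projection operator; Topological degree

## 1 Introduction

Variational inequalities (VI) describe equilibria under convex constraints, and quasi-variational inequalities (QVI) let the constraints depend on the state [1]. In inverse problems of this type, which arise in the control of networks, the constraint is placed on an image $h(x)$ of the state [2, 3]. Vector variational inequalities (VVI) go back to Giannessi [4] and treat several criteria at once. Their weak solutions are the solutions of scalar problems formed from convex combinations of the criteria [5].

A gap function measures the failure of a point to be a solution, and an error bound converts its value into a distance estimate. For strongly monotone data, such bounds are known for mixed VI [6], inverse QVI [3, 7] and VVI [8, 9]. Tanabe et al. [10] obtained bounds for multiobjective optimization. For scalar VI, strong monotonicity was relaxed to strong pseudomonotonicity by Kim et al. [11] and by Kha and Khanh [12]. Strongly pseudomonotone scalar QVI were studied in [13].

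For moving sets, one usually assumes that the projection is $k$-Lipschitz in the state. Nesterov and Scrimali [14] proved unique solvability of a scalar QVI when $k<\mu/L$, where $\mu$ and $L$ are the monotonicity and Lipschitz constants of the operator. For translates of a fixed set, Wachsmuth [15] showed that this threshold is sharp over the whole class of such operators, and he enlarged it for gradients.

Wang et al. [16] combined these models in the VIMQVI; see [17] for a set-valued version. Their main result [16, Theorem 3.2] is a global error bound under four kinds of hypotheses: Lipschitz continuity, strong monotonicity of every couple $(F_i,h)$, a common solution of all component problems, and a projection condition with small constants. These hypotheses are only sufficient, and the third excludes truly conflicting criteria. This raises the question of which data admit an error bound on every constraint set, and how fast that set may move.

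We answer this question by a reduction to one dimension. Throughout, the $F_i$ and $h$ are continuous, $h$ is injective, and the $f_i$ are finite and convex.

- The best error-bound constant $\kappa_\rho$ over fixed segments is valid on all closed convex sets. Motion of the set with projection constant $k<\kappa_\rho$ lowers it by at most $k$ (Theorem 3.2).
- For Lipschitz $F_i$, we characterize the positivity of $\kappa_\rho$ (Theorem 3.3).
- For $f_i=0$, we give such a characterization without Lipschitz continuity, together with the exact threshold on $k$ for each given $F$ and $h$ (Theorem 3.4).

The necessity statements concern constants that do not depend on the constraint set. The theorem of [16] is recovered and sharpened in Corollary 1.

The main obstacle is that every scalarized problem may lack a uniform error bound while the vector problem has one (Example 3.1). We therefore let the weights vary with the point and use topological degree. Degree arguments for VI are standard [1], and gluing local choices by a partition of unity is the device behind Browder's fixed point theorem [18]. John [19] characterized generalized monotonicity qualitatively through VI on subsets of the domain. To our knowledge, the reduction to segments and the resulting characterizations of error bounds are new.

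## 2 Preliminaries

Let $\Lambda$ be the unit simplex of $\mathbb R^m$, with vertices $e_1,\dots,e_m$. For $\lambda\in\Lambda$ put $F_\lambda=\sum_i\lambda_iF_i$, and use the same convention for every quantity indexed by $i$. Segments $[a,b]$ may be single points. We set $d(x,\emptyset)=+\infty$ and $0\cdot\infty=0$.

**Standing assumptions.** The maps $F_1,\dots,F_m,h:\mathbb R^n\to\mathbb R^n$ are continuous, and $h$ is injective. The functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ are convex. The map $K:\mathbb R^n\rightrightarrows\mathbb R^n$ has nonempty closed convex values.

Write $T=(f_1,\dots,f_m)$ and $\langle F(x),v\rangle=(\langle F_i(x),v\rangle)_{i=1}^m$. The VIMQVI asks for $x$ such that $h(x)\in K(x)$ and
$$
\langle F(x),y-h(x)\rangle+T(y)-T(h(x))\notin-\operatorname{int}\mathbb R^m_+\qquad\forall y\in K(x).
$$
The feasibility condition $h(x)\in K(x)$ is the one used in the proofs of [16]. The solution set is denoted by $\mathrm{Sol}(K)$, and by $\mathrm{Sol}(C)$ when $K\equiv C$. For $m=1$ this is the problem of [7], and for $h=\mathrm{id}$ with constant $K$ it is that of [9].

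Let $f_i'(p;w)$ be the directional derivative of $f_i$, and put
$$
D_i(x;w)=\langle F_i(x),w\rangle+f_i'(h(x);w),\qquad W(x)=\{w: D_i(x;w)>0\ \text{for all }i\}.
$$
Each $D_i$ is upper semicontinuous in $(x,w)$, being an infimum of continuous functions. It is positively homogeneous in $w$ and satisfies $-D_i(x;-w)\le D_i(x;w)$.

**Definition 2.1.**

(i) [3] $(F_i,h)$ is a *strongly monotone couple* with modulus $\mu_i>0$ if $\langle F_i(y)-F_i(x),h(y)-h(x)\rangle\ge\mu_i\|y-x\|^2$ for all $x,y$.

(ii) The data $(F,h,T)$ are *jointly strongly pseudomonotone* with modulus $\mu>0$ if, for all $x,y$ and $w=h(y)-h(x)$,
$$
w\in W(x)\ \Longrightarrow\ -D_i(y;-w)\ge\mu\|y-x\|\,\|w\|\quad\text{for all }i.
$$

For $m=1$, $h=\mathrm{id}$ and $T=0$, part (ii) is the usual strong pseudomonotonicity with a strict inequality in the premise. For $m>1$ the premise involves all criteria at once, so a single criterion need not be pseudomonotone.

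**Definition 2.2** ([20]). For a convex function $f:\mathbb R^n\to\mathbb R$ and a nonempty closed convex set $C$, the *generalized $f$-projection* is
$$
\Pi^f_Cz=\operatorname*{argmin}_{y\in C}\Big\{f(y)+\tfrac12\|y-z\|^2\Big\}.
$$
For $f=0$ it is the metric projection $P_C$.

**Lemma 2.1** ([20], [21, Chapter 12]). *A point $p\in C$ equals $\Pi^f_Cz$ if and only if*
$$
\langle p-z,y-p\rangle+f(y)-f(p)\ge0\qquad\forall y\in C.
$$
*Here $f(y)-f(p)$ may be replaced by $f'(p;y-p)$. Both $\Pi_C^f$ and $I-\Pi_C^f$ are nonexpansive.*

For $\rho>0$ and $\lambda\in\Lambda$, define the residual
$$
R_\rho(x,\lambda)=h(x)-\Pi^{\rho f_\lambda}_{K(x)}\big[h(x)-\rho F_\lambda(x)\big].
$$
A superscript, as in $R^C_\rho$, indicates the constraint when necessary. The *projection condition* for the weight $\lambda$ is
$$
\big\|\Pi^{\rho f_\lambda}_{K(x)}z-\Pi^{\rho f_\lambda}_{K(y)}z\big\|\le k\|x-y\|\qquad\forall x,y\in\mathbb R^n,\ z\in(h-\rho F_\lambda)(\mathbb R^n).\tag{1}
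$$
For $\lambda=e_i$ this is condition (3) of [16], where we read the set of admissible $z$ as the range of $h-\rho F_i$.

We call $K$ *continuous* if it is lower semicontinuous and has closed graph. The next lemma collects standard properties of the residual.

**Lemma 2.2.**

(i) *If $0<\tau\le\rho$, then $\|R_\tau(x,\lambda)\|\le\|R_\rho(x,\lambda)\|\le(\rho/\tau)\|R_\tau(x,\lambda)\|$.*

(ii) *If $h(x)\in K(x)$ and $R=R_\rho(x,\lambda)$, then $\|R\|^2\le-\rho D_\lambda(x;-R)\le\rho D_\lambda(x;R)$.*

(iii) *$R_\rho(x,\cdot)$ is continuous for each $x$. The map $R_\rho$ is continuous on $\mathbb R^n\times\Lambda$ if $K$ is continuous, or if (1) holds for all $\lambda$ with one constant $k$.*

*Proof.* (i) Apply Lemma 2.1 to each of the two projections, with the other as test point. Divide by the respective parameter and add. This gives
$$
\langle R_\tau/\tau-R_\rho/\rho,\ R_\rho-R_\tau\rangle\ge0 .
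$$
With $a=\|R_\rho\|$ and $b=\|R_\tau\|$, the Cauchy–Schwarz inequality yields $(a-b)(a/\rho-b/\tau)\le0$. Hence $b\le a\le\rho b/\tau$.

(ii) Take $y=h(x)$ in Lemma 2.1 and use $f_\lambda(h(x)-R)-f_\lambda(h(x))\ge f_\lambda'(h(x);-R)$.

(iii) Let $(x_j,\lambda^j)\to(x,\lambda)$. Put $z_j=h(x_j)-\rho F_{\lambda^j}(x_j)$ and $p_j=h(x_j)-R_\rho(x_j,\lambda^j)$.

Suppose that $K$ is continuous. For $y\in K(x)$ choose $y_j\in K(x_j)$ with $y_j\to y$. Then
$$
\rho f_{\lambda^j}(p_j)+\tfrac12\|p_j-z_j\|^2\le\rho f_{\lambda^j}(y_j)+\tfrac12\|y_j-z_j\|^2 .
$$
Each $f_i$ has an affine minorant, so $(p_j)$ is bounded. Every cluster point lies in $K(x)$ and satisfies the limiting inequality for all $y\in K(x)$. It therefore equals $h(x)-R_\rho(x,\lambda)$. Applied to a constant map, this argument also proves continuity in $\lambda$.

If instead (1) holds for all weights, then
$$
\|R_\rho(x_j,\lambda^j)-R_\rho(x,\lambda^j)\|\le2\|h(x_j)-h(x)\|+\rho\max_i\|F_i(x_j)-F_i(x)\|+k\|x_j-x\| .
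$$
The right side tends to $0$, and continuity in $\lambda$ gives the claim. □

**Lemma 2.3.** *Let $g:\mathbb R^n\to\mathbb R^n$ be continuous, with $\|g(x)-g(y)\|\ge a\|x-y\|$ for all $x,y$ and some $a>0$.*

(i) *The map $g$ is a homeomorphism onto $\mathbb R^n$.*

(ii) *Let $B$ be a closed ball whose interior contains the zero of $g$, and let $G:B\to\mathbb R^n$ be continuous without zeros. Then $G(x)=-\nu g(x)$ for some $x\in\partial B$ and $\nu>0$.*

*Proof.* The image of $g$ is open by invariance of domain and closed by the assumed inequality. This gives (i).

On the bounded open set $U=g(\operatorname{int}B)\ni0$, the identity has Brouwer degree $1$ at $0$, whereas $G\circ g^{-1}$ has degree $0$. By homotopy invariance [1, Chapter 2], a proper convex combination of these two maps vanishes somewhere on $\partial U=g(\partial B)$. This is (ii). □

**Definition 2.3.** A function is a *gap function* on a set $X$ if it is nonnegative on $X$ and its zeros in $X$ are exactly the solutions in $X$.

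## 3 Residual gap functions

Minimizing over the weights, as is customary for VVI [8], we define
$$
r_\rho(x)=\min_{\lambda\in\Lambda}\|R_\rho(x,\lambda)\| .
$$
The function used in [16] is $\min_i\|R_\rho(x,e_i)\|\ge r_\rho(x)$. Contrary to [16, Theorem 3.1], it is not a gap function in general. For $n=1$, $h=\mathrm{id}$, $T=0$, $K\equiv\mathbb R$ and $F_{1,2}(x)=x\pm1$, it takes the value $\rho$ at the solution $0$.

**Theorem 3.1.** *For every $\rho>0$, $r_\rho$ is a gap function on $\mathbb R^n$.*

*Proof.* A point $x$ is a solution if and only if $h(x)\in K(x)$ and the convex set
$$
\{\langle F(x),y-h(x)\rangle+T(y)-T(h(x)):y\in K(x)\}+\mathbb R^m_+
$$
misses $-\operatorname{int}\mathbb R^m_+$. By separation, the latter means that some $\lambda\in\Lambda$ satisfies
$$
\langle F_\lambda(x),y-h(x)\rangle+f_\lambda(y)-f_\lambda(h(x))\ge0\qquad\forall y\in K(x).
$$
By Lemma 2.1, this inequality together with $h(x)\in K(x)$ is equivalent to $R_\rho(x,\lambda)=0$. □

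**Definition 3.1.** The *segment modulus* $\kappa_\rho(\lambda)$ is the largest $\kappa\ge0$ such that
$$
\kappa\,d(y,\mathrm{Sol}(C))\le\|R^C_\rho(y,\lambda)\|\qquad\text{for all segments }C\text{ and all }y\in\mathbb R^n .
$$
We put $\kappa_\rho=\inf_{\lambda\in\Lambda}\kappa_\rho(\lambda)$. This is the best constant in $\kappa\,d(y,\mathrm{Sol}(C))\le r_\rho^C(y)$ over all segments.

These numbers depend only on $(F,h,T)$ and $\rho$. By Lemma 2.2(i), whether $\kappa_\rho>0$ does not depend on $\rho$. Since $h$ is injective, the choice $C=\{h(x)\}$ gives
$$
\|h(y)-h(x)\|\ge\kappa_\rho(\lambda)\|y-x\| .\tag{2}
$$

The error bound rests on two lemmas. The first shows that a ball without solutions has a boundary point that can be tested on a segment. It uses no monotonicity.

**Lemma 3.1.** *Let $R_\rho$ be continuous on $\mathbb R^n\times\Lambda$, and let $q$ be a continuous selection of $K$. Suppose that $g=h-q$ satisfies $\|g(x)-g(y)\|\ge a\|x-y\|$ for all $x,y$, with $a>0$. Let $B$ be the closed ball with centre $x_0$ and radius $t>\|g(x_0)\|/a$. If $B\cap\mathrm{Sol}(K)=\emptyset$, then some $x\in\partial B$ satisfies*
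$$
h(x)\in K(x)\qquad\text{and}\qquad q(x)-h(x)\in W(x).
$$

*Proof.* Put $w=-g=q-h$. By Lemma 2.3(i), $g$ has a unique zero, and it lies within $\|g(x_0)\|/a<t$ of $x_0$. By this fact, Theorem 3.1 and compactness, the numbers
$$
\delta=\min_{B\times\Lambda}\|R_\rho\|,\qquad\varepsilon=\frac{\delta}{\rho}\min_{\partial B}\|w\|
$$
are positive. Let
$$
Z=\{x\in\partial B:\ R_\rho(x,\lambda)=\nu w(x)\text{ for some }\lambda\in\Lambda,\ \nu\ge0\}.
$$
This set is compact. For $x\in Z$, the points $h(x)-\nu w(x)$ and $h(x)+w(x)$ both lie in $K(x)$, so $h(x)\in K(x)$.

Suppose that $w(x)\notin W(x)$ for all $x\in Z$. Then the open sets
$$
V_i=\{x:D_i(x;w(x))<\varepsilon\},\qquad i=1,\dots,m,
$$
cover $Z$. Take a continuous partition of unity $\beta_0,\dots,\beta_m$ subordinate to the cover $\mathbb R^n\setminus Z,V_1,\dots,V_m$, and put $\lambda(x)=(\beta_0+\beta_1,\beta_2,\dots,\beta_m)(x)$. Since $\beta_0=0$ on $Z$,
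$$
D_{\lambda(x)}(x;w(x))<\varepsilon\qquad\forall x\in Z.\tag{3}
$$

The map $G(x)=R_\rho(x,\lambda(x))$ is continuous and has no zero in $B$. Lemma 2.3(ii) gives $x\in\partial B$ and $\nu>0$ with $G(x)=\nu w(x)$. Thus $x\in Z$ and $\nu\|w(x)\|\ge\delta$. By Lemma 2.2(ii) and (3),
$$
\delta\|w(x)\|\le\nu\|w(x)\|^2\le\rho D_{\lambda(x)}(x;w(x))<\rho\varepsilon\le\delta\|w(x)\| ,
$$
a contradiction. □

The second lemma shows that the segment so obtained carries at most one solution.

**Lemma 3.2.** *Let $\kappa_\rho>0$. If $w\in W(x)$, then*
$$
\mathrm{Sol}([h(x),h(x)+w])\subset\{x\}.
$$
*Moreover, the data are jointly strongly pseudomonotone with modulus $\kappa_\rho/\rho$.*

*Proof.* By (2) and Lemma 2.3(i), $h$ is a homeomorphism onto $\mathbb R^n$. Note that $w\ne0$. For $s>0$ put
$$
x_s=h^{-1}(h(x)+sw),\qquad C_s=[h(x),h(x_s)],\qquad\omega(s)=\min_i\{-D_i(x_s;-w)\}.
$$
The number $-f_i'(h(x_s);-w)$ is the left derivative of the convex function $s\mapsto f_i(h(x)+sw)$. It is nondecreasing and left-continuous in $s$, and it is at least $f_i'(h(x);w)$. Hence $\omega$ is left-continuous, lower semicontinuous, and positive for small $s$. Let $s_0\in(0,\infty]$ be maximal such that $\omega>0$ on $(0,s_0)$.

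Fix $s<s_0$. For $0<s'\le s$, all the numbers $D_i(x_{s'};-w)$ are negative. A short step from $h(x_{s'})$ towards $h(x)$ therefore shows that $x_{s'}\notin\mathrm{Sol}(C_s)$. Thus $\mathrm{Sol}(C_s)\subset\{x\}$.

Let $i$ attain the minimum in $\omega(s)$. The residual $R^{C_s}_\rho(x_s,e_i)$ is a nonnegative multiple of $w$, so Lemma 2.2(ii) bounds its norm by $\rho\,\omega(s)/\|w\|$. Definition 3.1 now gives
$$
\omega(s)\ge(\kappa_\rho/\rho)\|x_s-x\|\,\|w\|\qquad(0<s<s_0).
$$

If $s_0$ were finite, this inequality and left-continuity would give $\omega(s_0)>0$. By lower semicontinuity, $\omega$ would stay positive beyond $s_0$, contrary to maximality. So $s_0=\infty$, and both assertions follow with $s=1$. □

We can now prove the main result.

**Theorem 3.2.** *Let $\rho>0$ and $\kappa_\rho>0$.*

(i) *Suppose that $R_\rho$ is continuous, as it is when $K$ is continuous. If (1) holds for one weight $\lambda$ with $k<\kappa_\rho(\lambda)$, then $\mathrm{Sol}(K)\neq\emptyset$ and*
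$$
d(x,\mathrm{Sol}(K))\le\frac{\|R_\rho(x,\lambda)\|}{\kappa_\rho(\lambda)-k}\qquad\forall x\in\mathbb R^n .
$$

(ii) *If (1) holds for all weights with one constant $k<\kappa_\rho$, then $\mathrm{Sol}(K)\ne\emptyset$ and, for every $\tau>0$,*
$$
d(x,\mathrm{Sol}(K))\le\frac{\max\{1,\rho/\tau\}}{\kappa_\rho-k}\,r_\tau(x)\qquad\forall x\in\mathbb R^n .
$$

*In particular, the best constant in $\kappa\,d(x,\mathrm{Sol}(C))\le r^C_\rho(x)$ over all nonempty closed convex sets $C$ is exactly $\kappa_\rho$.*

*Proof.* (i) Fix $x_0$ and put
$$
z=h(x_0)-\rho F_\lambda(x_0),\qquad q(x)=\Pi^{\rho f_\lambda}_{K(x)}z,\qquad a=\kappa_\rho(\lambda)-k .
$$
By (1), $q$ is a $k$-Lipschitz selection of $K$. By (2), the map $g=h-q$ satisfies $\|g(x)-g(y)\|\ge a\|x-y\|$. Also $g(x_0)=R_\rho(x_0,\lambda)$.

Let $t>\|g(x_0)\|/a$, and suppose that no solution lies within distance $t$ of $x_0$. Lemma 3.1 gives a point $x$ with $\|x-x_0\|=t$, $h(x)\in K(x)$ and $q(x)-h(x)\in W(x)$.

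Consider the fixed segment $C=[h(x),q(x)]\subset K(x)$. It contains the minimizer $q(x)$, so $\Pi^{\rho f_\lambda}_Cz=q(x)$. Thus $R^C_\rho(x_0,\lambda)=h(x_0)-q(x)$. By Lemma 3.2, $\mathrm{Sol}(C)\subset\{x\}$. Consequently,
$$
\kappa_\rho(\lambda)\,t\le\|h(x_0)-q(x)\|\le\|g(x_0)\|+kt ,
$$
which contradicts the choice of $t$. Letting $t\downarrow\|g(x_0)\|/a$ proves (i).

(ii) By Lemma 2.2(iii), part (i) applies to every weight. Minimize over $\lambda$ and use Lemma 2.2(i).

The last assertion is the case $k=0$, $\tau=\rho$. □

To apply the theorem we need lower estimates for the modulus. They reduce to an inequality between two points.

**Lemma 3.3.** *Let $\theta>0$ satisfy $\|h(y)-h(x)\|\ge\theta\|y-x\|$ for all $x,y$. Suppose also that $\theta\|y-x\|\le\|u\|$ whenever*
$$
\begin{gathered}
w\in W(x),\qquad q=h(x)+w,\qquad u=h(y)-q,\\
\rho\big(\langle F_\lambda(y),w\rangle-f_\lambda'(q;-w)\big)\le\langle u,w\rangle .
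\end{gathered}\tag{4}
$$
*Then $\kappa_\rho(\lambda)\ge\theta$.*

*Proof.* Fix a segment $C$ and a point $y$. Put $u=R^C_\rho(y,\lambda)$ and $q=h(y)-u\in C$, and let $t>\|u\|/\theta$.

Suppose that no point of $\mathrm{Sol}(C)$ lies within distance $t$ of $y$. Lemma 3.1, with the constant selection $q$, gives $x$ such that $\|x-y\|=t$, $h(x)\in C$ and $w=q-h(x)\in W(x)$. Lemma 2.1 at $q$, with test point $h(x)$, is the inequality in (4). Hence $\theta t\le\|u\|$, a contradiction. □

**Corollary 1.** *Let $F_i$ be $L_i$-Lipschitz, let $h$ be $l$-Lipschitz, and let each $(F_i,h)$ be a strongly monotone couple with modulus $\mu_i$. Then*
$$
\kappa_\rho(\lambda)\ge\theta_\rho(\lambda):=\frac{2\rho\mu_\lambda}{\rho L_\lambda+l+\sqrt{(\rho L_\lambda+l)^2-4\rho\mu_\lambda}}>\frac{\rho\mu_\lambda}{\rho L_\lambda+l}.
$$
*If (1) holds for one weight $\lambda$ with $k<\theta_\rho(\lambda)$, then $\mathrm{Sol}(K)\neq\emptyset$ and*
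$$
d(x,\mathrm{Sol}(K))\le\frac{\|R_\rho(x,\lambda)\|}{\theta_\rho(\lambda)-k}\qquad\forall x\in\mathbb R^n .
$$

*Proof.* Strong monotonicity gives $\|h(y)-h(x)\|\ge(\mu_\lambda/L_\lambda)\|y-x\|$, and hence $\mu_\lambda/L_\lambda\le l$. The polynomial
$$
p(s)=s^2-(\rho L_\lambda+l)s+\rho\mu_\lambda
$$
satisfies $p(\mu_\lambda/L_\lambda)\le0$. So its smaller root $\theta_\rho(\lambda)$ is real and at most $\mu_\lambda/L_\lambda$.

Assume (4) with $t=\|y-x\|>0$. Convexity gives $-f'_\lambda(q;-w)\ge f'_\lambda(h(x);w)$. Since $D_\lambda(x;w)>0$ and $w=h(y)-h(x)-u$, we obtain
$$
\langle F_\lambda(y),w\rangle-f_\lambda'(q;-w)\ge\langle F_\lambda(y)-F_\lambda(x),w\rangle\ge\mu_\lambda t^2-L_\lambda t\|u\| .
$$
On the other hand, $\langle u,w\rangle\le lt\|u\|-\|u\|^2$. Thus $p(\|u\|/t)\le0$, so $\|u\|\ge\theta_\rho(\lambda)t$, and Lemma 3.3 applies.

For the last claim, apply this estimate and Theorem 3.2(ii) to the problem with the single criterion $(F_\lambda,f_\lambda)$. Its solutions belong to $\mathrm{Sol}(K)$. □

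**Remark 3.1.** The conditions $k_i<\mu_i/L_i$ and $\rho>k_il/(\mu_i-k_iL_i)$ of [16, Theorem 3.2] amount to $k_i<\rho\mu_i/(\rho L_i+l)$. In that case
$$
\frac1{\theta_\rho(e_i)-k_i}<\frac{\rho L_i+l}{\rho\mu_i-\rho k_iL_i-k_il},
$$
and the right side is the constant of [16]. Taking $\lambda=e_i$ therefore gives that theorem with a smaller constant and without a common solution.

The next result identifies all Lipschitz operators to which Theorem 3.2 applies.

**Theorem 3.3.** *Let all $F_i$ be $L$-Lipschitz and let $\rho>0$. The following are equivalent.*

(a) *$\kappa_\rho>0$.*

(b) *There is $c>0$ such that $d(x,\mathrm{Sol}(C))\le c\,r^C_\rho(x)$ for all $x$ and all nonempty closed convex sets $C$.*

(c) *There are $\sigma,\mu>0$ such that $\|h(y)-h(x)\|\ge\sigma\|y-x\|$ for all $x,y$ and the data are jointly strongly pseudomonotone with modulus $\mu$.*

*Under* (c),
$$
\frac1{\kappa_\rho}\le\frac{\mu+L}{\mu\sigma}+\frac1{\rho\mu}.
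$$

*Proof.* Theorem 3.2 gives (a)⇔(b). Inequality (2) and Lemma 3.2 give (a)⇒(c).

Assume (c) and (4). By Lemma 2.3(i) we may put $y'=h^{-1}(q)$, and then $\|y-y'\|\le\|u\|/\sigma$. Definition 2.1(ii), applied to $x$ and $y'$, gives
$$
\langle F_\lambda(y),w\rangle-f'_\lambda(q;-w)\ge\big(\mu\|y'-x\|-L\|y-y'\|\big)\|w\| .
$$
By (4), $\mu\|y'-x\|\le L\|y-y'\|+\|u\|/\rho$. Therefore
$$
\|y-x\|\le\Big(\frac{\mu+L}{\mu\sigma}+\frac1{\rho\mu}\Big)\|u\| .
$$
The factor on the right is at least $1/\sigma$, so Lemma 3.3 applies to every weight. □

When $T=0$, Lipschitz continuity can be dropped and the admissible speed of the constraint set can be found exactly. Let $\mathcal K_k$ be the class of maps $K$ such that
$$
\|P_{K(x)}z-P_{K(y)}z\|\le k\|x-y\|\qquad\forall x,y,z\in\mathbb R^n.
$$
The identity $P_{C+c}z=z-(I-P_C)(z-c)$ shows that $\mathcal K_k$ contains $x\mapsto C+c(x)$ whenever $c$ is $k$-Lipschitz.

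Call a triple $(x,y,w)$ *admissible* if $y\ne x$ and either $w=0$ or $w\in W(x)\setminus W(y)$. Define
$$
\gamma=\inf\Big\{\frac{\|h(y)-h(x)-w\|}{\|y-x\|}:\ (x,y,w)\text{ admissible}\Big\}.
$$

**Theorem 3.4.** *Let $T=0$.*

(i) *$\kappa_\rho>0$ if and only if $\gamma>0$ and the data are jointly strongly pseudomonotone. If $\mu$ is a modulus, then in this case*
$$
\frac1\gamma\le\frac1{\kappa_\rho}\le\frac1\gamma+\frac1{\rho\mu}.
$$

(ii) *For $k\ge0$ and $\tau>0$, let $a_\tau(k)$ be the largest $a\ge0$ such that*
$$
a\,d(x,\mathrm{Sol}(K))\le r^K_\tau(x)\qquad\forall x\in\mathbb R^n,\ K\in\mathcal K_k .
$$
*Then $a_\tau(k)>0$ if and only if the data are jointly strongly pseudomonotone and $k<\gamma$. In this case*
$$
\kappa_\tau-k\le a_\tau(k)\le\gamma-k,\qquad\lim_{\tau\to\infty}a_\tau(k)=\gamma-k .
$$

*Proof.* For an admissible triple put $u=h(y)-h(x)-w$ and $C=[h(x),h(x)+w]$. We first show that
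$$
r^{C+c}_\tau(y)\le\|u-c\|\qquad\forall c\in\mathbb R^n,\ \tau>0.\tag{5}
$$
Choose $i$ with $\langle F_i(y),w\rangle\le0$, and let $q=h(x)+w+c$. Then $P_{C+c}(q-\tau F_i(y))=q$ by Lemma 2.1. Hence
$$
R^{C+c}_\tau(y,e_i)=(I-P_{C+c})(h(y)-\tau F_i(y))-(I-P_{C+c})(q-\tau F_i(y)).
$$
Since $I-P_{C+c}$ is nonexpansive and $h(y)-q=u-c$, this proves (5).

(i) Let $\kappa_\rho>0$. Lemma 3.2 gives joint strong pseudomonotonicity. It also gives $\mathrm{Sol}(C)\subset\{x\}$, which is trivial when $w=0$. By (5) with $c=0$, we have $\kappa_\rho\|y-x\|\le\|u\|$. Thus $\kappa_\rho\le\gamma$.

Conversely, let $\gamma>0$ and let $\mu$ be a modulus. The triples with $w=0$ show that $\|h(y)-h(x)\|\ge\gamma\|y-x\|$, so $h$ is a homeomorphism onto $\mathbb R^n$. Assume (4), and put $y_s=h^{-1}(h(y)-sw)$ for $s\in[0,1]$. Let $s^*$ be the least $s$ with $w\notin W(y_s)$, or $s^*=1$ if there is none.

Either $y_{s^*}=x$ or the triple $(x,y_{s^*},(1-s^*)w)$ is admissible. Since $h(y_{s^*})-h(x)-(1-s^*)w=u$, in both cases
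$$
\gamma\|y_{s^*}-x\|\le\|u\| .
$$
For $0<s<s^*$ we have $h(y)-h(y_s)=sw\in W(y_s)$. Definition 2.1(ii) and (4) then give
$$
\rho\mu\|y-y_s\|\,\|w\|\le\rho\langle F_\lambda(y),w\rangle\le\|u\|\,\|w\| .
$$
By continuity, $\rho\mu\|y-y_{s^*}\|\le\|u\|$; this is trivial if $s^*=0$. Therefore
$$
\|y-x\|\le\Big(\frac1\gamma+\frac1{\rho\mu}\Big)\|u\| ,
$$
and Lemma 3.3 proves (i). In particular, $\kappa_\rho\to\gamma$ as $\rho\to\infty$.

(ii) Suppose that the data are jointly strongly pseudomonotone and $k<\gamma$. Then $\kappa_\rho>k$ for large $\rho$, so Theorem 3.2(ii) gives $a_\tau(k)>0$. The same theorem with $\rho=\tau$ gives $a_\tau(k)\ge\kappa_\tau-k$ whenever the right side is positive.

Conversely, let $a_\tau(k)>0$. Constant maps belong to $\mathcal K_k$, so $\kappa_\tau>0$ and (i) applies. Fix $k'\in[0,k]$ with $k'<\gamma$, and choose $\rho$ with $\kappa_\rho>k'$. Given $\varepsilon>0$, take an admissible triple with
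$$
\gamma t\le\|u\|\le(\gamma+\varepsilon)t,\qquad t=\|y-x\|.
$$
Define the moving segment
$$
K(\xi)=C+k'\|\xi-x\|\,u/\|u\| .
$$
Then $K\in\mathcal K_{k'}\subset\mathcal K_k$ and $K(x)=C$.

If $\xi\in\mathrm{Sol}(K)$, then $R^K_\rho(\xi,\lambda)=0$ for some $\lambda$. Comparing the projections onto $K(\xi)$ and $K(x)$, and using $\mathrm{Sol}(C)\subset\{x\}$, we get
$$
\kappa_\rho\|\xi-x\|\le r^C_\rho(\xi)\le k'\|\xi-x\| .
$$
Hence $\xi=x$, and so $d(y,\mathrm{Sol}(K))\ge t$. On the other hand, (5) gives
$$
r^K_\tau(y)\le\|u\|-k't\le(\gamma+\varepsilon-k')t .
$$
Letting $\varepsilon\downarrow0$ yields $a_\tau(k)\le\gamma-k'$.

If $k\ge\gamma$, we could let $k'\uparrow\gamma$ and obtain $a_\tau(k)=0$, a contradiction. Thus $k<\gamma$, and the choice $k'=k$ gives the upper bound. The limit follows from (i). □

**Remark 3.2.** Here are two estimates for $\gamma$. Let $(x,y,w)$ be admissible, define $u$ and $t$ as above, and choose $i$ with $\langle F_i(y),w\rangle\le0$.

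(a) We have $\langle F_i(y)-F_i(x),w\rangle\le0$, and therefore
$$
\langle F_i(y)-F_i(x),h(y)-h(x)\rangle\le\|F_i(y)-F_i(x)\|\,\|u\| .
$$
For strongly monotone couples with $L_i$-Lipschitz $F_i$, this gives $\gamma\ge\min_i\mu_i/L_i$. If in addition $h=\mathrm{id}$ and the $F_i$ are gradients, the left side is at least
$$
\frac{\mu_iL_it^2+\|F_i(y)-F_i(x)\|^2}{\mu_i+L_i}
$$
by [15, Lemma 3.4]. Then $\gamma\ge\min_i2\sqrt{\mu_iL_i}/(\mu_i+L_i)$. The thresholds of [14] and [15] are thus lower estimates of $\gamma$.

(b) Let $h=\mathrm{id}$, let the $F_i$ be $L$-Lipschitz, and let the data be jointly strongly pseudomonotone with modulus $\mu$. Then $\gamma\ge\min\{1,\mu/L\}$. Indeed, $\|u\|=t$ if $w=0$. Otherwise put $y'=x+t^2w/\|w\|^2$. Expanding squares shows that $\|y'-y\|\,\|w\|=t\|u\|$, and so
$$
\mu t^2\le\langle F_i(y'),w\rangle\le\langle F_i(y')-F_i(y),w\rangle\le Lt\|u\| .
$$

The following example shows that Theorem 3.2 reaches problems for which no scalarization has a uniform error bound.

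**Example 3.1.** Let $n=2$, $m=8$, $h=\mathrm{id}$ and $T=0$. With $v(s)=(\cos s,\sin s)$, put
$$
F_j(x)=b(x)+v(2x_1+j\pi/4),\qquad b(x)=\min\{1,\,8\|x\|-3\}\,x .
$$
The map $b$ is $5$-Lipschitz, so each $F_j$ is $7$-Lipschitz. Moreover, $b(x)=x$ for $\|x\|\ge\frac12$, and $\|b(x)\|\le\frac12$ otherwise. For $w=v(\beta)$,
$$
\min_j\langle F_j(x),w\rangle=\langle b(x),w\rangle-\chi(2x_1-\beta),\qquad\chi(s)=\max_j\cos(s+j\pi/4).
$$
The function $\chi$ is $\sin(\pi/8)$-Lipschitz and satisfies $\chi\ge\cos(\pi/8)>\frac12$.

If $w\in W(x)$, then $b(x)=x$. For $y=x+tw$ with $t>0$ we get
$$
\langle y,w\rangle-\chi(2y_1-\beta)>\mu t,\qquad\mu=1-2\sin(\pi/8)>0.
$$
This forces $\|y\|>\frac12$, so $b(y)=y$. The data are therefore jointly strongly pseudomonotone with modulus $\mu$, and $\gamma\ge\mu/7>1/30$ by Remark 3.2(b). By Theorem 3.4, an error bound holds uniformly on $\mathcal K_{1/30}$.

However, no $F_\lambda$ is pseudomonotone. Since $b'(0)=-3I$, every unit vector $w$ satisfies $\langle F_\lambda'(0)w,w\rangle\le-1$. Choosing $w\perp F_\lambda(0)$ gives
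$$
\langle F_\lambda(-sw),w\rangle>0>\langle F_\lambda(sw),w\rangle\qquad\text{for small }s>0 .
$$
By Theorem 3.3 with $m=1$, every scalarized problem has segment modulus zero.

When the $f_i$ differ, it is not enough in Theorem 3.2(ii) to assume (1) at the vertices of $\Lambda$.

**Example 3.2.** Let $n=3$, $m=2$ and $F_1=F_2=h=\mathrm{id}$. Put $\eta(t)=t/(1+t^2)$, $c(t)=(2t-\eta(t))/4$, and
$$
f_{1,2}(y)=\tfrac12\big(4y_1\pm(y_2-4y_3)\big)^2,\qquad K(x)=\{y:y_3=c(x_2)\}.
$$
The first two coordinates of $\Pi^{\rho f_i}_{K(x)}z$ are affine in $c(x_2)$, with a derivative of norm $4\sqrt{17}\rho/(1+17\rho)<1$. Since $|c'|\le17/32$, condition (1) holds at both vertices with $k=4/5>17\sqrt2/32$. Corollary 1 gives $\kappa_\rho\ge1$ for $\rho\ge1$.

Let $s=\lambda_1-\lambda_2$. At a point with $x_3=c(x_2)$, the first two components of $x+\nabla f_\lambda(x)$ are
$$
17x_1-4s\,(x_2-\eta(x_2)),\qquad4sx_1+\eta(x_2).
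$$
Such a point is a solution exactly when both vanish for some $s\in[-1,1]$. Since $\eta(x_2)$ and $x_2-\eta(x_2)$ have the sign of $x_2$, we obtain $\mathrm{Sol}(K)=\{0\}$, and $0$ solves both component problems. Thus all hypotheses of [16, Theorem 3.2] hold for $\rho>4$.

Yet at $x=(0,t,c(t))$, Lemma 2.2(ii) with $s=0$ gives $r_\rho(x)\le\rho|\eta(t)|$. This tends to $0$ as $t\to\infty$, while $d(x,\mathrm{Sol}(K))\to\infty$.

## 4 Regularized gap functions and D-gap functions

The comparisons in this section are the usual ones [6, 16], applied to each weight. They transfer the results of Section 3 to two further gap functions.

### 4.1 Regularized gap function

Define
$$
\phi_\tau(x,\lambda)=\max_{y\in K(x)}\Big\{\langle F_\lambda(x),h(x)-y\rangle+f_\lambda(h(x))-f_\lambda(y)-\frac{\|h(x)-y\|^2}{2\tau}\Big\},
$$
and let $\phi_\tau(x)=\min_{\lambda\in\Lambda}\phi_\tau(x,\lambda)$. Completing the square shows that the maximizer is $y=h(x)-R_\tau(x,\lambda)$.

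**Theorem 4.1.** *On $X=\{x:h(x)\in K(x)\}$, the function $\phi_\tau$ is a gap function and satisfies $\phi_\tau\ge r_\tau^2/(2\tau)$.*

*Proof.* The maximized function is strongly concave with modulus $1/\tau$ and vanishes at $y=h(x)\in K(x)$. Hence $\phi_\tau(x,\lambda)\ge\|R_\tau(x,\lambda)\|^2/(2\tau)$. If $R_\tau(x,\lambda)=0$, then $\phi_\tau(x,\lambda)=0$. Now use Theorem 3.1. □

**Corollary 2.** *Under the assumptions of Theorem 3.2(ii), for every $\tau>0$ and $x\in X$,*
$$
d(x,\mathrm{Sol}(K))\le\frac{\max\{1,\rho/\tau\}}{\kappa_\rho-k}\sqrt{2\tau\,\phi_\tau(x)} .
$$

### 4.2 D-gap functions

For $\alpha>\beta>0$, put
$$
G_{\alpha\beta}(x)=\min_{\lambda\in\Lambda}\{\phi_\alpha(x,\lambda)-\phi_\beta(x,\lambda)\}.
$$

**Theorem 4.2.** *For all $x\in\mathbb R^n$,*
$$
\frac{\alpha-\beta}{2\alpha\beta}\,r_\beta(x)^2\le G_{\alpha\beta}(x)\le\frac{\alpha-\beta}{2\alpha\beta}\,r_\alpha(x)^2 .
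$$
*In particular, $G_{\alpha\beta}$ is a gap function on $\mathbb R^n$.*

*Proof.* Insert the maximizer for $\beta$ into the problem for $\alpha$, and conversely. This gives
$$
\frac{\alpha-\beta}{2\alpha\beta}\|R_\beta(x,\lambda)\|^2\le\phi_\alpha(x,\lambda)-\phi_\beta(x,\lambda)\le\frac{\alpha-\beta}{2\alpha\beta}\|R_\alpha(x,\lambda)\|^2 .
$$
Minimize over $\lambda$ and use Theorem 3.1. □

**Corollary 3.** *Under the assumptions of Theorem 3.2(ii), for all $\alpha>\beta>0$ and $x\in\mathbb R^n$,*
$$
d(x,\mathrm{Sol}(K))\le\frac{\max\{1,\rho/\beta\}}{\kappa_\rho-k}\sqrt{\frac{2\alpha\beta}{\alpha-\beta}\,G_{\alpha\beta}(x)} .
$$

Since $r_\alpha\le(\alpha/\beta)r_\beta$, the functions $\sqrt{G_{\alpha\beta}}$ and $r_\beta$ are comparable, with constants independent of $K$. The conditions of Theorems 3.3 and 3.4 are therefore also necessary and sufficient for the corresponding uniform bounds in terms of $\sqrt{G_{\alpha\beta}}$.

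## 5 Concluding remarks

For continuous data with injective $h$, the best uniform error-bound constant of the VIMQVI on fixed convex sets is determined by line segments. Under the projection condition, motion of the set lowers this constant by at most $k$. In [16], strong monotonicity and Lipschitz continuity thus serve only to estimate a one-dimensional modulus, and the common solution is not needed.

Two questions remain open. The exact threshold on $k$ was found only for $T=0$; for general convex terms we have proved only that $k<\kappa_\rho$ is sufficient. Our degree argument also uses finite dimension and the injectivity of $h$, and we have not determined whether the reduction to segments holds without them.
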